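# A Short Proof of Pareto-Stationary Convergence for Distributed Multi-objective Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Distributed Algorithm for Multi-objective Multi-agent Reinforcement Learning* states that a networked actor-critic method reaches Pareto stationarity at rate $\mathcal O(1/T)$, up to approximation errors. We give a short, self-contained proof. The gradient is expanded into correlations between rewards and scores, and one variance estimate then controls its size, its smoothness and both of its truncations. The printed theorem needs a correction: it is vacuous if its exploration assumption is read literally, and false if that assumption is read as it is used. Our corrected bound concerns the same algorithm and the same quantity, keeps the rate in every accuracy parameter, and needs no exploration assumption.

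## 1 Introduction

In multi-objective multi-agent reinforcement learning (MOMARL), agents on a graph try to improve several returns at once. A standard target is a Pareto-stationary policy, at which some convex combination of the gradients vanishes (Désidéri, 2012).

For a single agent, Zhou et al. (2024) analyzed an actor-critic method whose objective weights change slowly. For a single objective, Qu et al. (2020) showed that $\kappa$-hop information suffices to approximate the policy gradient, because influence travels one edge per time step. The paper named in the abstract, called *the source* below, combines these ideas with a consensus implementation of the Frank-Wolfe method.

The proof of its Theorem 2 passes through exponential decay, graph-truncated $Q$-functions, an equivalence between two approximate gradients, and perturbation bounds for visitation distributions and advantages. It imports six technical results from three other papers. We know of no other proof for this algorithm, and we ask: *how much of this machinery does convergence require?* The contributions are as follows.

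1. One variance estimate replaces all of these steps and imported results. It applies to the joint gradient, so the smoothness constant and the truncation errors do not grow with the number of agents.
2. A deterministic argument along each run then gives the convergence theorem (Theorem 1). The complete proof is Appendix A.
3. Examples show that the printed inequality is false, and that its $1/T$ term and critic term must both be enlarged. They play no part in the proof.

The ingredients have precedents. The reward-score expansion is due to Williams (1992) and Baxter & Bartlett (2001), and Yuan et al. (2022) used it to obtain smoothness of order $(1-\gamma)^{-2}$. The propagation argument is that of Qu et al. (2020). Proposition 1 is a form of the classical Frank-Wolfe estimate (Frank & Wolfe, 1956; Jaggi, 2013). Summation by parts over the weights follows the source and Zhou et al. (2024). Chen (2026), for exact multi-gradient steps with unbiased samples, bounds the estimated direction first and then passes to true gradients by the triangle inequality. We use the same order of argument.

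Table 1: Notation.

| Symbol | Meaning |
| --- | --- |
| $\gamma$ | Largest discount factor, $\max_m\gamma^m$ |
| $\psi_{i,h}$ | Score of agent $i$ at time $h$ |
| $\widehat{Q_i^m}$ | Action-averaged $Q$-function |
| $g_t^m$ | Estimate of $\nabla J^m(\theta_t)$ |
| $e_t$ | Largest error of these estimates in round $t$ |
| $\widehat\lambda_t,\ \lambda_t$ | Frank-Wolfe weights and their running average |

## 2 The MOMARL Problem Formulation and Preliminaries

### 2.1 Model of the MOMARL problem

There are $N$ agents on an undirected graph, and $\mathcal N_i^\kappa=\{j:\operatorname{dist}(i,j)\le\kappa\}$. Each agent has finitely many states and actions. The joint state starts from a distribution $\rho$ and moves according to $\prod_i\mathcal P_i(s_i'\mid s_{\mathcal N_i^1},a_i)$. Given the state, the agents act independently, with
$$\pi_{\theta_i}(a_i\mid s_i)\propto\exp(\theta_{i,s_i,a_i}).$$
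Objective $m\in\{1,\dots,M\}$ has discount factor $\gamma^m\in(0,1)$, rewards $r^m_{j,\ell}=r_j^m(s_{j,\ell},a_{j,\ell})$, and value
$$J^m(\theta)=\frac1N\sum_{j=1}^N\sum_{\ell\ge0}(\gamma^m)^\ell\,\mathbb E\,r^m_{j,\ell}.$$
Write $J=(J^1,\dots,J^M)^\top$ and $\nabla J^\top\lambda=\sum_m\lambda^m\nabla J^m$. Unmarked norms are Euclidean.

**Definition 1.** A parameter $\theta$ is *$\epsilon$-Pareto stationary* if $\|\nabla J(\theta)^\top\lambda\|^2\le\epsilon$ for some probability vector $\lambda$.

### 2.2 Preliminaries

The score $\psi_{i,h}=\nabla_{\theta_i}\log\pi_{\theta_i}(a_{i,h}\mid s_{i,h})$ is the indicator vector of $(s_{i,h},a_{i,h})$ minus its conditional mean given $s_h$. In particular, $\mathbb E\|\psi_{i,h}\|^2\le1$. The action-averaged $Q$-function is
$$\widehat{Q_i^m}(s,a_i;\theta)=\frac1N\sum_{j\in\mathcal N_i^\kappa}\sum_{\ell\ge0}(\gamma^m)^\ell\,\mathbb E\big[r^m_{j,\ell}\mid s_0=s,\ a_{i,0}=a_i\big].\tag{1}$$

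## 3 The Distributed Actor-Critic Algorithm

This section restates Algorithm 3 of the source. It starts from a Gaussian $\theta_1$ and uniform weights $\lambda_0$, and performs the following steps in rounds $t=1,\dots,T$. The parameters $\kappa,K,B,H,K_\lambda$ are positive integers.

### 3.1 Critic step

The agents draw a fresh trajectory, each mixing its current policy with a fraction $\varepsilon$ of uniform exploration. With features $\phi_{i,k}=\phi_i(s_{\mathcal N_i^\kappa,k},a_{i,k})$, agent $i$ starts from $w_i^m=0$ and, for $k=0,\dots,K-1$, sets
$$w_i^m\leftarrow w_i^m-\eta_w^m\Big((\phi_{i,k}-\gamma^m\phi_{i,k+1})^\top w_i^m-\frac1N\sum_{j\in\mathcal N_i^\kappa}r^m_{j,k}\Big)\phi_{i,k+1}.\tag{2}$$
The usual temporal-difference rule has $\phi_{i,k}$ as its last factor. Everything below holds for either rule.

### 3.2 Actor step

The agents draw $B$ fresh independent trajectories from $\rho$ under $\pi_{\theta_t}$. They form $g_t^m=(g^m_{i,t})_{i\le N}$, where
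$$g^m_{i,t}=\frac1B\sum_{b=1}^B\sum_{h<H}(\gamma^m)^h\,\big(\phi_i(s^b_{\mathcal N_i^\kappa,h},a^b_{i,h})^\top w_i^m\big)\,\psi^b_{i,h}.\tag{3}$$
Starting from uniform weights $\mu_0$, they then iterate
$$x_k=\sum_m\mu_k^mg_t^m,\qquad m_k\in\arg\min_m\langle x_k,g_t^m\rangle,\qquad\mu_{k+1}=\frac{k\,\mu_k+2\,\mathbf e_{m_k}}{k+2},\tag{4}$$
where $\mathbf e_m$ is the $m$-th coordinate vector. The inner products are sums of local terms and are obtained by consensus. As in the source, consensus is exact and all agents select the same $m_k$. Finally,
$$\widehat\lambda_t=\mu_{K_\lambda},\quad\lambda_t=(1-\eta_{\lambda,t})\lambda_{t-1}+\eta_{\lambda,t}\widehat\lambda_t,\quad g_t=\sum_m\lambda_t^mg_t^m,\quad\theta_{t+1}=\theta_t+\eta g_t.\tag{5}$$

## 4 Pareto-Stationary Convergence

**Assumption 1.** All rewards have absolute value at most $R$.

**Assumption 2.** The graph is connected.

The second assumption serves only to implement (4) by consensus. The proof has four steps: (i) smoothness, (ii) the error of the gradient estimates, (iii) the error of the weights, and (iv) summation over rounds.

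**Lemma 1.** *Each $\nabla J^m$ is Lipschitz with constant $R/(1-\gamma)^2$ and has norm at most $D:=R/(\sqrt2(1-\gamma)^2)$.*

The proof is in Appendix A.1. Define the critic error, as in the source, by
$$\varepsilon_{critic}=\sup_{m,\theta,i}\mathbb E\Big[\sup_{s,a_i}\big|\phi_i(s_{\mathcal N_i^\kappa},a_i)^\top w_i^m-\widehat{Q_i^m}(s,a_i;\theta)\big|^2\Big],$$
and put
$$\varepsilon_{actor}=\underbrace{\frac{8R^2(\gamma^{2\kappa+2}+\gamma^{2H})}{(1-\gamma)^4}}_{\text{truncation}}+\underbrace{\frac{8NMR^2}{(1-\gamma)^4B}}_{\text{sampling}}+\underbrace{\frac{8NM\varepsilon_{critic}}{(1-\gamma)^2}}_{\text{critic}}.$$

**Lemma 2.** *The error $e_t=\max_m\|g_t^m-\nabla J^m(\theta_t)\|$ satisfies $\mathbb E\,e_t^2\le\frac38\varepsilon_{actor}$.*

**Proposition 1.** *With $C=\max_m\|g_t^m\|$, we have $\|x_{K_\lambda}\|^2\le\|g_t\|^2+4C^2/(K_\lambda+1)$.*

These are proved in Appendices A.2 and A.3. The quantity to be bounded is
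$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta_t)^\top\widehat\lambda_t\|^2.$$

**Theorem 1.** *Let $L$ be any common Lipschitz constant of the gradients $\nabla J^m$. If $0<\eta\le1/(3L)$ and $\eta_{\lambda,t}\in[0,1]$, then*
$$\mathcal E_T\le\frac{12R}{(1-\gamma)\eta T}\Big(1+\sum_{t=1}^T\eta_{\lambda,t}\Big)+5\varepsilon_{actor}+\frac{8R^2}{(1-\gamma)^4(K_\lambda+1)}.\tag{6}$$

The proof is in Appendix A.4.

The source takes $\eta_{\lambda,t}=(t+1)^{-2}$ and $\eta=1/(3L_J)$, where $L_J=6N/(1-\gamma)^3$. Theorem 1 covers this choice whenever $L_J$ is a valid smoothness constant, which Lemma 1 guarantees for $R\le6N/(1-\gamma)$. The first term of (6) is then
$$\frac{216NR}{(1-\gamma)^4T}\Big(1+\sum_{t=1}^T\eta_{\lambda,t}\Big)=\mathcal O(1/T).$$
For every $R$ one may instead take $\eta=(1-\gamma)^2/(3R)$. The leading coefficient becomes $36R^2/(1-\gamma)^3$, independently of $N$.

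**Relation to the printed statement.** For its step sizes, the source asserts
$$\mathcal E_T\le\frac{216N}{(1-\gamma)^3T}\Big(1+\sum_{t=1}^T\eta_{\lambda,t}\Big)+5\varepsilon_0+\frac8{K_\lambda+1}\Big(\varepsilon_0^2+\frac{2R^2}{(1-\gamma)^4}\Big),\tag{7}$$
where
$$\varepsilon_0=\frac{8R^2\gamma^{2\kappa+2}+8\gamma^{2H}}{(1-\gamma)^4}+\frac{32/B+8\varepsilon_{critic}}{(1-\gamma)^2}.$$

It also assumes that the visitation probability of every pair $(s,a)$ is bounded below uniformly in $\theta$. That probability is at most $\pi_\theta(a\mid s)$, whose infimum is zero once some agent has two actions. Read literally, the assumption leaves one action per agent, so $\mathcal E_T=0$ and (7) is trivial. The source's argument uses only positivity for each fixed $\theta$, and under that hypothesis (7) is false. The two bounds compare as follows.

- The $\kappa$ term is unchanged, and the $K_\lambda$ term is smaller.
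- The $1/T$ term gains a factor $R/(1-\gamma)$. Example 1 shows that this factor is necessary, as is some condition linking $\eta$ to $R$.
- The critic term gains factors $N$ and $M$. Examples 2 and 3 show that each is necessary.
- The $H$ term gains the reward scale $R^2$, and the $1/B$ term gains $NMR^2/(4(1-\gamma)^2)$. Example 4 shows that the printed $1/B$ term does not bound the sampling error. We do not claim that these last two coefficients are the smallest possible in (6).

## 5 Examples

All examples use actions $\pm1$, a standard Gaussian $\theta_1$, and the source's step sizes. Every state-action pair has positive visitation probability under every $\theta$. If $y$ is the difference of the two logits at a state, the mean action there is $\tanh(y/2)$.

In Examples 1–3 we fix $T$ and let $\kappa,B,H\to\infty$, and then $K_\lambda\to\infty$. The corresponding error terms vanish, and (3) converges to its infinite-horizon mean given the critic. This mean is Lipschitz in $\theta$, and the weights in these examples depend only on the critic outputs. By induction on $t$ and bounded convergence, $\mathcal E_T$ tends to its value for the limiting recursion.

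**Example 1 (the printed inequality fails).** Take $N=M=1$ and states $0,\pm1$. From the initial state $0$, action $a$ leads to the absorbing state $a$. Let $\phi(0,a)=a$, $\phi(\pm1,a)=\pm1$ and $r=R\phi$. Then $\widehat Q=V\phi$ with $V=R/(1-\gamma)$. The feature is constant along each trajectory, so (2) with $\eta_w=1/(1-\gamma)$ returns $w=V$. Hence $\varepsilon_{critic}=0$.

Here $J=V\tanh(y/2)$, and the limiting recursion is $y_{t+1}=y_t+\eta V\operatorname{sech}^2(y_t/2)$. Thus $y_t\to\infty$ and $J(\theta_t)\to V$, while $\mathbb EJ(\theta_1)=0$. For $R\le6/(1-\gamma)$, Lemma 1 gives $J(\theta_{t+1})-J(\theta_t)\le\frac76\eta\|\nabla J(\theta_t)\|^2$. Therefore
$$\lim_{T\to\infty}T\mathcal E_T\ge\frac{6V}{7\eta}=\frac{108R}{7(1-\gamma)^4}.$$
Inequality (7) would bound this limit by $36\pi^2/(1-\gamma)^3$. At $R=2$ and $\gamma=0.95$ this would imply $617<356$.

Also, $\mathcal E_1$ is a positive multiple of $R^2$. So (6) cannot hold for all $R$ with a step independent of $R$.

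**Example 2 (the factor $N$).** Take a complete graph, one state per agent, $M=1$, $\gamma=1/2$, $r_i=a_i$ and $\phi_i=1$. Then $J=\frac2N\sum_j\tanh(y_j/2)$ and $|\widehat{Q_i}-J|\le2/N$. Rule (2) is an exponential average of independent variables in $[-2,2]$ with mean $(1-\varepsilon)J$. Small $\varepsilon,\eta_w$ and large $K$ therefore give $\varepsilon_{critic}\le5/N^2$.

The critic ignores actions, so (3) has mean zero and the limiting recursion stays at $\theta_1$. For every $T$,
$$\mathcal E_T=\frac2N\,\mathbb E\operatorname{sech}^4(y_1/2)\ge cN\varepsilon_{critic}$$
with an absolute constant $c>0$.

**Example 3 (the factor $M$).** Use the system of Example 1 with $M$ even, all discounts $1/2$, and signs $\sigma_m=(-1)^m$. Add absorbing states $o_1,\dots,o_M$, each with initial probability $q/M$ and feature $\sqrt{q/M}$. Let $r^m=\sigma_m\phi$, except that $r^m=\sqrt2\sigma_m\phi$ at $o_m$. Then $\widehat{Q^m}=2r^m$ and $\nabla J^m=\sigma_m\nabla f$, where $f=2(1-q)\tanh(y/2)$. The limiting estimates are $g_t^m=w^m\nabla f/2$.

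Take $\eta_w=2$, and call a round *rare* if the critic trajectory starts at some $o_n$. Rounds are rare independently with probability $q$.

- In an ordinary round $w^m=2\sigma_m$, and $\sigma^\top\widehat\lambda_t\to0$ as $K_\lambda\to\infty$. This follows from Appendix A.3 with comparison point $0$.
- In a rare round the same values hold except that $w^n=2\sqrt2\sigma_n$, all up to a common positive factor tending to $1$ as $K\to\infty$. Since $\sqrt2$ is irrational, induction shows that $x_k\ne0$ and that (4) selects only $n$ or indices of opposite sign. As $x_k\to0$, we get $\widehat\lambda_t^n\to\sqrt2-1$ and $|\sigma^\top\widehat\lambda_t|\to3-2\sqrt2$.

These critic values give $\varepsilon_{critic}\le2q/M$ for large $K$. In the limiting recursion,
$$|\sigma^\top\lambda_t|\le Y:=\sum_{\tau\text{ rare}}(\tau+1)^{-2}.$$
A rare round occurs by time $q^{-3/4}$ with probability at most $q^{1/4}$, and later rounds contribute at most $q^{7/4}$ to $\mathbb EY$. For $T=\lfloor q^{-3/2}\rfloor$, it follows that $\max_{t\le T}\|\theta_t-\theta_1\|=\mathcal O(TY)\to0$ in probability as $q\to0$.

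Hence, for small $q$, we have $\mathcal E_T\ge cq\ge\frac c2M\varepsilon_{critic}$ with an absolute $c>0$. The $1/T$ term is only $\mathcal O(q^{3/2})$.

**Example 4 (sampling error).** In the system of Example 2, allow any $\gamma$, make every reward equal to $R$, and take $\eta_w=1/(1-\gamma)$. The critic is exact and $\nabla J=0$. At $\theta=0$ the scores are uncorrelated and have squared norm $1/2$, so the mean squared error of (3) is
$$\frac{NR^2(1-\gamma^{2H})}{2B(1-\gamma)^2(1-\gamma^2)}.$$
For $\gamma$ near $1$ and large $H$, this exceeds $32/((1-\gamma)^2B)$ even when $N=1$.

## 6 Conclusions

The convergence of the source's algorithm rests on two properties of the model. Agents randomize independently, which bounds the variance of the joint score. Influence moves one edge per step, which makes early correlations between distant agents vanish. These give the $\mathcal O(1/T)$ guarantee, with corrected coefficients and no exploration assumption.

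## References

- *Distributed Algorithm for Multi-objective Multi-agent Reinforcement Learning.* Manuscript (the source).
- J. Baxter and P. Bartlett. Infinite-horizon policy-gradient estimation. *JAIR*, 2001.
- L. Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: a proof by AI. arXiv:2607.18174, 2026.
- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 2012.
- M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.
- M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- G. Qu, A. Wierman and N. Li. Scalable reinforcement learning for multi-agent networked systems. arXiv:1912.02906; conference version in *L4DC*, 2020.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
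- R. Yuan, R. Gower and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.
- T. Zhou, F. Hairi, H. Yang, J. Liu, T. Tong, F. Yang, M. Momma and Y. Gao. Finite-time convergence and sample complexity of actor-critic multi-objective reinforcement learning. *ICML*, 2024.

## A Appendix

In A.1 and A.2, fix an objective, omit its index, and write $\beta=\gamma^m\le\gamma$. Fix a unit vector $u=(u_1,\dots,u_N)$ in parameter space and put $z_{i,h}=\langle u_i,\psi_{i,h}\rangle$.

### A.1 Proof of Lemma 1

Given $s_h$, the variables $z_{1,h},\dots,z_{N,h}$ are independent and centered. Two coordinates of $u_i$ differ by at most $\sqrt2\|u_i\|$, so $z_{i,h}$ ranges over an interval of at most that length. Its conditional variance $v_{i,h}$ is therefore at most $\|u_i\|^2/2$, and
$$\sum_iv_{i,h}\le\frac12.\tag{8}$$
By Cauchy-Schwarz, for every set $I$ of agents,
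$$\Big|\mathbb E\Big[r_{j,\ell}\sum_{i\in I}z_{i,h}\Big]\Big|\le\frac R{\sqrt2}.\tag{9}$$

Let $p$ be the probability of a possible trajectory up to time $\ell$, and let primes denote derivatives along $u$. Only the softmax factors of $p$ depend on $\theta$, so
$$(\log p)'=\sum_{h\le\ell}\sum_iz_{i,h},\qquad\frac{p''}p\ge(\log p)''=-\sum_{h\le\ell}\sum_iv_{i,h}\ge-\frac{\ell+1}2.$$
Summed over trajectories, $p''$ gives $0$ and its negative part gives at most $(\ell+1)/2$. Hence $\sum|p''|\le\ell+1$. Together with (9), this yields
$$|(\mathbb E\,r_{j,\ell})'|\le R(\ell+1)/\sqrt2,\qquad|(\mathbb E\,r_{j,\ell})''|\le R(\ell+1),$$
uniformly in $\theta$ and $u$. Since $\sum_\ell(\ell+1)\beta^\ell=(1-\beta)^{-2}$, we may differentiate $J$ twice term by term. Both bounds of the lemma follow, along with the expansion
$$\langle u,\nabla J\rangle=\frac1N\sum_j\sum_{0\le h\le\ell}\beta^\ell\,\mathbb E\Big[r_{j,\ell}\sum_iz_{i,h}\Big].\tag{10}$$
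$\square$

### A.2 Proof of Lemma 2

Condition on $\theta_t$. Let $X=(X_i)_i$ be the estimate from one trajectory with a perfect critic:
$$X_i=\sum_{h<H}\beta^h\,\widehat{Q_i}(s_h,a_{i,h};\theta_t)\,\psi_{i,h}.$$
By (1) and the Markov property, $\langle u,\mathbb EX\rangle$ is exactly the part of (10) with $h<H$ and $\operatorname{dist}(i,j)\le\kappa$.

The term $\mathbb E[r_{j,\ell}z_{i,h}]$ vanishes when $\operatorname{dist}(i,j)>\ell-h$. To see this, generate every local transition and action from its own independent seed. By induction on $\ell$, the pair $(s_{j,\ell},a_{j,\ell})$ is a function of the seeds after time $h$ and of the time-$h$ pairs within distance $\ell-h$ of $j$. Given $s_h$, it is therefore independent of the centered variable $z_{i,h}$.

Every nonzero omitted term thus has $h\ge H$ or $\ell-h\ge\kappa+1$. Apply (9) for each $(j,h,\ell)$, with $I$ the set of omitted agents, and sum the geometric series:
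$$\|\mathbb EX-\nabla J\|\le D(\gamma^H+\gamma^{\kappa+1}).\tag{11}$$

Let $\bar X$ be the average of $X$ over the $B$ actor trajectories. We have $|\widehat{Q_i}|\le R/(1-\gamma)$, and $\sum_h\beta^h\|\psi_{i,h}\|$ has $L^2$ norm at most $1/(1-\gamma)$ by Minkowski's inequality. The trajectories are independent of one another and of the critic, so
$$\mathbb E\|\bar X_i-\mathbb EX_i\|^2\le\frac{R^2}{(1-\gamma)^4B},\qquad\mathbb E\|g_{i,t}-\bar X_i\|^2\le\frac{\varepsilon_{critic}}{(1-\gamma)^2}.\tag{12}$$
Restoring the index $m$,
$$e_t^2\le3\max_m\|\mathbb EX^m-\nabla J^m\|^2+3\sum_{m,i}\Big(\|\bar X_i^m-\mathbb EX_i^m\|^2+\|g^m_{i,t}-\bar X_i^m\|^2\Big).$$
By (11) and (12), the expectation is at most $\frac38\varepsilon_{actor}$. $\square$

### A.3 Proof of Proposition 1

Let $g$ be any convex combination of the $g_t^m$, such as $g_t$. The choice of $m_k$ gives
$$2\langle x_k,g_t^{m_k}\rangle\le2\langle x_k,g\rangle\le\|x_k\|^2+\|g\|^2.$$
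Squaring $x_{k+1}=(1-\alpha)x_k+\alpha g_t^{m_k}$, where $\alpha=2/(k+2)$, we obtain
$$\|x_{k+1}\|^2\le(1-\alpha)\|x_k\|^2+\alpha\|g\|^2+\alpha^2C^2.$$
Hence $k(k+1)(\|x_k\|^2-\|g\|^2)$ starts at $0$ and increases by at most $4C^2$ per step. Take $k=K_\lambda$. $\square$

### A.4 Proof of Theorem 1

Put $d_t=\nabla J(\theta_t)^\top\lambda_t$ and $\Delta_t=\lambda_t^\top(J(\theta_{t+1})-J(\theta_t))$. Since $\eta L\le1/3$ and $\|d_t-g_t\|\le e_t$, smoothness gives
$$\frac{6\Delta_t}\eta\ge6\langle d_t,g_t\rangle-\|g_t\|^2=3\|d_t\|^2+2\|g_t\|^2-3\|d_t-g_t\|^2\ge2\|g_t\|^2-3e_t^2.$$
The vector $\nabla J(\theta_t)^\top\widehat\lambda_t$ lies within $e_t$ of $x_{K_\lambda}$. Proposition 1, with $C\le D+e_t$ and $K_\lambda\ge1$, therefore yields
$$\|\nabla J(\theta_t)^\top\widehat\lambda_t\|^2\le2\|g_t\|^2+\frac{8(D+e_t)^2}{K_\lambda+1}+2e_t^2\le\frac{6\Delta_t}\eta+13e_t^2+\frac{16D^2}{K_\lambda+1}.\tag{13}$$
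Finally, $|J^m|\le R/(1-\gamma)$ and $\|\lambda_t-\lambda_{t-1}\|_1\le2\eta_{\lambda,t}$, so summation by parts gives
$$\sum_{t=1}^T\Delta_t=\lambda_T^\top J(\theta_{T+1})-\lambda_0^\top J(\theta_1)-\sum_{t=1}^T(\lambda_t-\lambda_{t-1})^\top J(\theta_t)\le\frac{2R}{1-\gamma}\Big(1+\sum_{t=1}^T\eta_{\lambda,t}\Big).$$
Average (13) over $t$ and take expectations. Lemma 2 and $13\cdot\frac38<5$ give (6). $\square$
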